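# Refitting after V-fold Cross-Validation: Series Quantile Estimators with Arbitrary Error Distributions and Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional quantile estimator obtained by choosing a sieve by $V$-fold cross-validation and refitting on the full sample. The sieves, at most $n$ in number, are arbitrary closed subsets of series spaces that satisfy a growth condition. For splines with $k$ terms and fixed $V$, this condition is $k^2(\log n)^5=o(n)$. The quantile function need only be integrable, and the conditional distribution of the error is unrestricted.

We show that the excess check loss of each sieve estimator follows a deterministic nonincreasing function of the sample size. The approximation holds up to a small change in the sample size, a factor near one, and a remainder of the kind found in hold-out validation. Consequently the refitted estimator satisfies an oracle inequality, with that remainder and a leading constant near one, relative to the best training-sample fit.

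We also compare it with the best full-sample fit, for a fixed distribution and equal folds. For increasing lists of sieves, the leading constant is at most $V/(V-1)$ in logarithmically weighted geometric mean over sample sizes. If $V$ diverges slowly, it tends to one along a set of logarithmic density one. For convex sieves whose near-optimal elements are uniformly close to the truth, and error distribution functions that grow like a power $\alpha$ at the quantile, the sharp asymptotic constant is $(V/(V-1))^{(1+\alpha)/(2\alpha)}$.

## 1 Introduction

One attraction of quantile regression is that its target is defined for any outcome, whether continuous, discrete, censored or heavy-tailed. Given $\tau\in(0,1)$, every pair $(Y,X)$ can be written as

$$Y=h_0(X)+u,\qquad P(u<0\mid X)\le\tau\le P(u\le0\mid X).\tag{1.1}$$

This paper asks what cross-validation delivers in this generality.

Let $\rho_\tau(u)=(\tau-1\{u\le0\})u$. We measure the error of a function $h$ by

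$$\Delta(h)=E[\rho_\tau(Y-h(X))-\rho_\tau(Y-h_0(X))].$$

The researcher has a list of sieves $H_m$, $m\in\mathcal M$, each contained in a finite-dimensional series space $E_m$. The usual choice is $H_m=E_m$, but $H_m$ may also impose shape, norm, sparsity or rank restrictions. The estimator $\hat h_m$ minimizes the average check loss of all $n$ observations over $H_m$.

To choose $m$, partition the sample into $V\ge2$ folds of sizes $n_1,\dots,n_V$. Let $\hat h_{-j,m}$ be the estimator computed without fold $j$, and let $L_j$ be the average check loss on fold $j$. Set

$$\hat m\in\arg\min_{m\in\mathcal M}\;V^{-1}\sum_{j=1}^VL_j(\hat h_{-j,m}).\tag{1.2}$$

The reported estimator is the refit $\hat h_{\hat m}$.

General oracle inequalities for cross-validation concern the training-sample fits rather than the refit; see van der Vaart, Dudoit and van der Laan (2006), Massart (2007), and the surveys of Arlot and Celisse (2010) and Chetverikov (2024). The distinction matters because the refit is never validated, and empirical risk minimizers can get worse with more data (Loog, Viering and Mey, 2019). Lecué and Mitchell (2012) treat the refit under a stability assumption. Other results use the structure of particular estimators, such as regressograms (Arlot, 2008), projection density estimators (Arlot and Lerasle, 2016) and the Lasso (Chetverikov, Liao and Chernozhukov, 2021).

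Our starting point is the working paper on cross-validated series quantile estimators listed in the references as [S]. It considers linear sieves that approximate $h_0$ uniformly, and errors with a smooth conditional density that is positive at zero. A bias–variance expansion then shows that, with equal folds, the refit is asymptotically within a factor $V/(V-1)$ of the best full-sample estimator. That expansion is unavailable when the error has atoms, gaps, or a vanishing or unbounded density. It is also unavailable for general constraint sets.

We show that the refit can be controlled without any such expansion. Suppose that $h_0$ is integrable, that $|\mathcal M|\le n$, and that the spaces $E_m$ satisfy essentially the growth condition of [S]. For small $\varepsilon>0$, with probability approaching one,

$$\Delta(\hat h_{\hat m})\le(1+9\varepsilon)\min_{m\in\mathcal M}V^{-1}\sum_{j=1}^V\Delta(\hat h_{-j,m})+4\delta_n.\tag{1.3}$$

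This holds for every error distribution and all closed sets $H_m\subset E_m$, convex or not. The remainder $\delta_n$ measures the difficulty of comparing two fixed candidate functions. For fixed $\varepsilon$ it is $O(\log n/n)$ when the error density is bounded below near zero.

From (1.3) and its proof we derive comparisons with the full-sample oracle under the further conditions of Theorems 2.3 and 2.4. We also derive an oracle inequality for arbitrary classes of sufficiently smooth functions, including neural networks with controlled weights.

The proof has three steps.

1. As in Knight (1998), the check loss splits into a linear part and a nonnegative part. We show that the nonnegative part obeys a uniform law of large numbers with relative error, whatever the error distribution. The entropy argument is adapted from Bourgain, Lindenstrauss and Milman (1989).
2. What remains is close to a Gaussian optimization problem, whose loss is monotone in the sample size.
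3. That loss need not concentrate. Chatterjee (2014) and van de Geer and Wainwright (2017) obtain concentration by comparing maxima over level sets under curvature conditions. We use a similar comparison, but replace curvature by a small perturbation of the sample size. The observations held out by cross-validation leave room for this perturbation.

Section 2 states the main results, Section 3 gives two examples, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** We write $\|h\|_2=(E[h(X)^2])^{1/2}$, and $\|h\|_\infty$ for the supremum of $|h|$ over the support of $X$. The conditional distribution function of $u$ is $F(\cdot\mid x)$. We set $\mathcal H=\bigcup_mH_m$, $n_0=\min_j(n-n_j)$ and $x_+=\max(x,0)$. Folds are called equal if their sizes differ by at most one. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2 The Refitted Cross-Validated Quantile Estimator

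We impose two sets of conditions. The sieves and folds are nonrandom, and $n\ge3$.

**Assumption 2.1** (i) The data are i.i.d. from (1.1), and $E|h_0(X)|<\infty$. (ii) $|\mathcal M|\le n$, and each $H_m$ is a nonempty closed subset of a linear space $E_m$ of bounded functions, of dimension $k_m\ge1$. (iii) There is a number $\zeta$ such that, for all $m,m'$,

$$\|g\|_\infty\le\zeta k_m^{-1/2}\|g\|_2\ \text{ on }E_m,\qquad \|g\|_\infty\le\zeta\|g\|_2\ \text{ on }E_m+E_{m'}.$$

**Assumption 2.2** (i) The number $\varepsilon>0$ satisfies

$$\varepsilon\le\min_j\frac{n_j}{2n},\qquad \zeta^2(\log n)^5\le\varepsilon^4n_0.$$

(ii) Each fit, and the choice $\hat m$, minimizes its criterion to within a nonrandom tolerance $e_n\ge0$. Each fit is a measurable function of the observations used to compute it.

For nested spaces, one can take $\zeta^2=\max_mk_m\xi_m^2$, where $\xi_m=\sup_{g\in E_m}\|g\|_\infty/\|g\|_2$. For splines on $[0,1]$ with at most $\bar\kappa$ equal intervals and a design density bounded below, one can take $\zeta=C\bar\kappa$. The reason is that the common refinement of two grids has intervals of length at least $\bar\kappa^{-2}$. In both cases, with fixed $V$ and comparable folds, the growth condition of [S] allows $\varepsilon\to0$. Assumption 2.2 implies $\varepsilon\le1/4$. It permits $V$ to diverge, but excludes leave-one-out cross-validation.

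To describe the remainder, define

$$\omega(a)=\sup_{h,h'\in\mathcal H}\big\{a\|h-h'\|_2-\Delta(h)-\Delta(h')\big\}_+ .\tag{2.1}$$

Let $C_0$ be a sufficiently large absolute constant, and let $\delta_n$ be any positive number such that

$$\delta_n\ge\omega(a_n)+C_0\varepsilon^{-2}e_n,\qquad a_n=C_0\varepsilon^{-2}\sqrt{\log n/n_0}.\tag{2.2}$$

**Remark 2.1.** The quantity $\omega(a_n)$ weighs the noise in an empirical comparison of two fixed functions against their losses. Remainders of this kind appear in hold-out inequalities (Massart, 2007). If all candidates are bounded by $B$, then $\omega(a)\le2Ba$. Suppose instead that

$$|F(t\mid x)-\tau|\ge c\min(|t|,1)^\alpha\quad\text{for all }t\text{ and }x.\tag{2.3}$$

If $\alpha\ge1$, Lemma A.3 gives $\omega(a_n)=O(a_n^{(1+\alpha)/\alpha})$. These bounds do not involve the dimensions of the sieves.

We next define the deterministic counterpart of $\Delta(\hat h_m)$. Let $Z$ be the centered Gaussian linear functional on $E_m$ with $\operatorname{Var}Z(g)=\tau(1-\tau)\|g\|_2^2$. For real $s>0$, consider

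$$\min_{h\in H_m}\big\{\Delta(h)-s^{-1/2}Z(h)\big\}.\tag{2.4}$$

Let $T_m(s)$ be the smallest value of $\Delta$ among the solutions, with $T_m(s)=\infty$ if there is none. The *learning curve* of $H_m$ is the median

$$R_m(s)=\inf\{t:P(T_m(s)\le t)\ge1/2\}.$$

We write $R^*(s)=\min_{m\in\mathcal M}R_m(s)$.

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold. Each $R_m$ is nonincreasing. Fix $m$ and a subsample of size $N\in[n_0,n]$. With probability at least $1-5n^{-5}$, every $\hat h\in H_m$ that minimizes the subsample criterion to within $e_n$ satisfies*

$$(1-\varepsilon)R_m\big((1+\varepsilon)N\big)-\delta_n\le\Delta(\hat h)\le(1+\varepsilon)R_m\big((1-\varepsilon)N\big)+\delta_n.\tag{2.5}$$

**Remark 2.2.** If $H_m$ is linear and $\Delta$ is replaced by a quadratic function, the mean of $T_m(n)$ is the bias–variance sum in Theorem 2.1 of [S]. In general $R_m$ may fall abruptly, which is why (2.5) evaluates it at two nearby sample sizes.

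The full sample is larger than each training sample by more than this perturbation. Monotonicity therefore lets us compare the two fits.

**Theorem 2.2** *Under Assumptions 2.1 and 2.2, the following statements hold together with probability at least $1-6n^{-2}$. For all $m$ and $j$,*

$$\Delta(\hat h_m)\le(1+3\varepsilon)\Delta(\hat h_{-j,m})+3\delta_n.\tag{2.6}$$

*The refitted cross-validated estimator satisfies*

$$\Delta(\hat h_{\hat m})\le(1+9\varepsilon)\min_{m\in\mathcal M}V^{-1}\sum_{j=1}^V\Delta(\hat h_{-j,m})+4\delta_n.\tag{2.7}$$

*Moreover,*

$$(1-\varepsilon)R^*\big((1+\varepsilon)n\big)-\delta_n\le\min_m\Delta(\hat h_m)\le\Delta(\hat h_{\hat m})\le(1+13\varepsilon)R^*\big((1-\varepsilon)n_0\big)+8\delta_n.\tag{2.8}$$

**Remark 2.3.** Inequality (2.6) does not require $\hat h_m$ to be close to $\hat h_{-j,m}$. The two fits may lie in different components of $H_m$, and neither has to be unique.

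By (2.8), the comparison with the full-sample oracle depends on how far $R^*$ falls between $n_0$ and $n$. A monotone curve that stays above $1/n$ cannot fall steeply very often. This gives the next result, in which $V_\infty/(V_\infty-1)$ is read as $1$ when $V_\infty=\infty$.

**Theorem 2.3** *Fix the distribution of $(Y,X)$ and a sequence of sieves, and let the lists satisfy $\mathcal M_n\subset\mathcal M_{n+1}$. Use $V_n$ equal folds, where $V_n\to V_\infty\le\infty$. Suppose Assumptions 2.1 and 2.2 hold for all large $n$ with $\varepsilon=\varepsilon_n\to0$. Then there are nonrandom $C_n\ge1$ such that, for large $n$ and with probability at least $1-6n^{-2}$,*

$$\Delta(\hat h_{\hat m})\le C_n\Big\{\min_{m\in\mathcal M_n}\Delta(\hat h_m)+9\delta_n+n^{-1}\Big\},\tag{2.9}$$

*and*

$$\limsup_{N\to\infty}\ \exp\Big\{\frac1{\log N}\sum_{n\le N}\frac{\log C_n}{n}\Big\}\le\frac{V_\infty}{V_\infty-1}.\tag{2.10}$$

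*If $V_n\to\infty$, then $C_n\to1$ along a set of sample sizes of logarithmic density one. If $V_n/\log n\to\infty$, this set can be taken to have natural density one.*

**Remark 2.4.** Suppose also that $V_n\to\infty$ and that $\delta_n+n^{-1}$ is negligible relative to the oracle loss. Then $\Delta(\hat h_{\hat m})/\min_m\Delta(\hat h_m)\to_p1$ along that set.

To obtain a constant at every sample size, we add conditions.

**Assumption 2.3** (i) For some $\alpha>0$, and functions $c_\pm$ bounded away from zero and infinity,

$$F(t\mid x)-\tau=\pm(1+o(1))\,c_\pm(x)|t|^\alpha\quad\text{as }t\to0^\pm,\text{ uniformly in }x.$$

(ii) Each $H_m$ is convex. (iii) There are $t_n>0$ such that $R^*(n)=o(t_n)$ and

$$\sup\{\|h-h_0\|_\infty:h\in\mathcal H,\ \Delta(h)\le t_n\}\to0.$$

A continuous positive density corresponds to $\alpha=1$. Vanishing densities give $\alpha>1$, and unbounded densities give $\alpha<1$. Part (iii) is verified for splines in Section 3.

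**Theorem 2.4** *Fix the distribution of $(Y,X)$ and use $V_n\to V_\infty\le\infty$ equal folds. Suppose Assumptions 2.1–2.3 hold with $\varepsilon_n\to0$. Then, for large $n$ and with probability at least $1-6n^{-2}$,*

$$\Delta(\hat h_{\hat m})\le(K_*+o(1))\Big\{\min_m\Delta(\hat h_m)+9\delta_n\Big\},\qquad K_*=\Big(\frac{V_\infty}{V_\infty-1}\Big)^{\frac{1+\alpha}{2\alpha}}.\tag{2.11}$$

*The constant is sharp. For every $\alpha>0$, fixed $V$ and $K\in(1,K_*)$, there is an example satisfying these assumptions in which*

$$\frac{\delta_n}{\min_m\Delta(\hat h_m)}\to_p0,\qquad\frac{\Delta(\hat h_{\hat m})}{\min_m\Delta(\hat h_m)}\to_pK.$$

**Remark 2.5.** For $\alpha=1$, (2.11) extends the constant of [S] to convex constraints, at the cost of an additive remainder. For $\alpha<1$ that constant is false. Since $K_*\to\infty$ as $\alpha\to0$, no constant depending only on a fixed $V$ is valid for all error distributions and all sequences of lists.

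**Remark 2.6.** The proofs of Theorems 2.1–2.3 also apply to any loss that is convex and, after rescaling, $1/2$-Lipschitz in the prediction. One needs an integrable minimizer $h_0$ of the conditional risk, and bounded level sets of $\Delta$ on each $E_m$. Let $-\psi$ be a convex combination of the one-sided derivatives of the loss at $h_0(X)$, chosen so that $E[\psi\mid X]=0$. The only change is that $\operatorname{Var}Z(g)=E[\psi^2g(X)^2]$. Under these two conditions the results cover the logistic, hinge and Huber losses.

## 3 Examples

We first consider ordinary spline estimators when the error density may vanish at the quantile, at an unknown rate.

**Corollary 3.1** *Let $X$ have a density on $[0,1]$ that is bounded below. Let the sieves be the splines of degree $q$ on $k$ equal intervals, for $1\le k\le\bar\kappa=\lfloor\sqrt n/(\log n)^3\rfloor$. Use a fixed number of equal folds and exact minimizers. Suppose that $h_0$ is Hölder of order $\gamma\in(1/2,q+1]$, that (2.3) holds with $\alpha\ge1$, and that $|F(t\mid x)-\tau|\le C|t|^\alpha$. Then Assumption 2.3(iii) holds, and*

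$$\Delta(\hat h_{\hat m})=O_p\big(n^{-\gamma(1+\alpha)/(1+2\alpha\gamma)}\big),\qquad\|\hat h_{\hat m}-h_0\|_2=O_p\big(n^{-\gamma/(1+2\alpha\gamma)}\big).$$

The procedure uses neither $\alpha$ nor $\gamma$, and the rates contain no logarithmic factor. For $\alpha=1$, the second rate is that of Stone (1982).

In the second example the series space appears only in the proof.

**Corollary 3.2** *Let $X$ have a density on $[0,1]^d$ that is bounded below, let $E|h_0(X)|<\infty$, and let (2.3) hold with $\alpha=1$. Replace the sieves by at most $n$ arbitrary nonempty classes of functions. Suppose all these functions have Hölder norm of a fixed order $\gamma>2d$ bounded by $n^{o(1)}$. Use a fixed number $V$ of equal folds, and carry out all minimizations to within $1/n$. Then, for fixed $\varepsilon\in(0,1/(4V))$ and with probability approaching one,*

$$\Delta(\hat h_{\hat m})\le(1+9\varepsilon)\min_mV^{-1}\sum_{j=1}^V\Delta(\hat h_{-j,m})+\frac{C\log n}{n}.$$

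This applies to neural network quantile estimators of the kind introduced by White (1992), provided that their weights are controlled. Take networks of bounded depth and arbitrary width with logistic activations, in which the incoming weights of each unit have $\ell_1$-norm at most $n^{o(1)}$. By the chain rule, their derivatives of any fixed order are bounded by $n^{o(1)}$. The result concerns approximate global minimizers.

## 4 Conclusion

Under a growth condition on the series spaces, refitting after $V$-fold cross-validation costs at most a factor near one and a hold-out remainder. No density, curvature, convexity or stability assumption is needed for this conclusion. Additional structure determines the size of the remainder and the constant relative to the full-sample oracle at a given sample size. Leave-one-out cross-validation and penalized estimators are outside the scope of the argument.

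## References

[S] Working paper on $V$-fold cross-validated series quantile estimators. The copy used here has no title page; I recall it as Chetverikov, D. and Liao, Z., "On the Optimality of Cross-validated Series Quantile Estimators."

Arlot, S. (2008): "V-fold Cross-validation Improved: V-fold Penalization," arXiv:0802.0566.

Arlot, S. and Celisse, A. (2010): "A Survey of Cross-validation Procedures for Model Selection," *Statistics Surveys*, 4, 40–79.

Arlot, S. and Lerasle, M. (2016): "Choice of V for V-fold Cross-validation in Least-squares Density Estimation," *Journal of Machine Learning Research*, 17.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005): "Moment Inequalities for Functions of Independent Random Variables," *Annals of Probability*, 33, 514–560.

Bourgain, J., Lindenstrauss, J. and Milman, V. (1989): "Approximation of Zonoids by Zonotopes," *Acta Mathematica*, 162, 73–141.

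Bousquet, O. (2002): "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes," *Comptes Rendus Mathématique*, 334, 495–500.

Chatterjee, S. (2014): "A New Perspective on Least Squares under Convex Constraint," *Annals of Statistics*, 42, 2340–2381.

Chetverikov, D. (2024): "Tuning Parameter Selection in Econometrics," arXiv:2405.03021.

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021): "On Cross-validated Lasso in High Dimensions," *Annals of Statistics*, 49, 1300–1317.

Knight, K. (1998): "Limiting Distributions for $L_1$ Regression Estimators under General Conditions," *Annals of Statistics*, 26, 755–770.

Lecué, G. and Mitchell, C. (2012): "Oracle Inequalities for Cross-validation Type Procedures," *Electronic Journal of Statistics*, 6, 1803–1837.

Ledoux, M. and Talagrand, M. (1991): *Probability in Banach Spaces*. Springer.

Loog, M., Viering, T. and Mey, A. (2019): "Minimizers of the Empirical Risk and Risk Monotonicity," *Advances in Neural Information Processing Systems*, 32.

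Massart, P. (2007): *Concentration Inequalities and Model Selection*. Springer.

Stone, C. J. (1982): "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040–1053.

Tropp, J. A. (2012): "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

van de Geer, S. and Wainwright, M. (2017): "On Concentration for (Regularized) Empirical Risk Minimization," *Sankhyā A*, 79, 159–200.

van der Vaart, A., Dudoit, S. and van der Laan, M. (2006): "Oracle Inequalities for Multi-fold Cross Validation," *Statistics & Decisions*, 24, 351–371.

White, H. (1992): "Nonparametric Estimation of Conditional Quantiles Using Neural Networks," *Computing Science and Statistics*, 190–199.

Zhai, A. (2018): "A High-dimensional CLT in $W_2$ Distance with Near Optimal Convergence Rate," *Probability Theory and Related Fields*, 170, 821–845.

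## Appendix A: Auxiliary Results

Besides symmetrization, contraction, Bernstein's inequality and the Gaussian Poincaré inequality, we use five published results.

**(F1) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). Let $|\cdot|_*$ be a seminorm on $\mathbb R^k$, and let $G$ be standard Gaussian. The Euclidean unit ball can be covered by $\exp\{C(E|G|_*/\eta)^2\}$ balls of $|\cdot|_*$-radius $\eta$.

**(F2) Talagrand's inequality** (Bousquet, 2002). Let $W=\sup_f|(\mathbb P_N-P)f|$ over a separable class with $|f|\le U$ and $Pf^2\le v$. With probability at least $1-e^{-x}$,
$$W\le2EW+C\big(\sqrt{vx/N}+Ux/N\big).$$

**(F3) Wasserstein central limit theorem** (Zhai, 2018). Consider $N$ i.i.d. centered vectors in $\mathbb R^k$ with norm at most $\xi$. Their sum divided by $\sqrt N$ is within $W_2$-distance $5\sqrt k\,\xi(1+\log N)/\sqrt N$ of the Gaussian law with the same covariance.

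**(F4) Moment inequalities** (Boucheron et al., 2005, Theorems 2 and 4). Let $W$ be a function of independent variables, and let $W_i'$ be its value when the $i$th variable is resampled. Put $V^+=\sum_iE'(W-W_i')_+^2$, where $E'$ averages over the resampling. If $|W-W_i'|\le b$, then for integers $q\ge2$,
$$\|W-EW\|_{L_q}\le C\big(\sqrt{q\|V^+\|_{L_{q/2}}}+qb\big).$$

**(F5) Matrix Chernoff inequality** (Tropp, 2012). Let $\hat\Sigma$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$, with $E\hat\Sigma\preceq I$. Then $P(\|\hat\Sigma\|\ge2+t)\le ke^{-t/b}$ for $t\ge0$.

Put $L=\log n$. In Lemmas A.1 and A.2, and in the proof of Theorem 2.1, we fix $m$ and a subsample of size $N\in[n_0,n]$, with empirical measure $\mathbb P_N$. Constants $C$ there are absolute and do not depend on $C_0$.

Write $k=k_m$. Let $p(x)$ be an $L_2$-orthonormal basis of $E_m$, and identify functions with their coefficient vectors. With $\xi=\sup_x\|p(x)\|$, we have $k\le\xi^2$ and $\xi\sqrt k\le\zeta$. In particular, $k\le n$.

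The function $\Delta$ is finite and convex on $E_m$. For $g\ne0$, dominated convergence gives $\Delta(h+tg)/t\to E\rho_\tau(-g(X))>0$ as $t\to\infty$. Hence $\Delta$ grows at least linearly on $E_m$, and its level sets are compact.

Let $\psi=\tau$ when $u>0$ and $\psi=\tau-1$ when $u<0$. When $u=0$, choose between these values by auxiliary randomization so that $P(\psi=\tau-1\mid X)=\tau$. This is possible by (1.1). Then $\psi$ is a subgradient of $\rho_\tau$ at $u$, with conditional mean zero and conditional variance $\tau(1-\tau)$. Define

$$B_h=\rho_\tau(Y-h(X))-\rho_\tau(u)+\psi\,(h(X)-h_0(X)).$$

The variable $B_h$ is nonnegative and has mean $\Delta(h)$. It is convex and 1-Lipschitz in the value $h(X)$. Finally, let

$$S=N^{-1/2}\sum_i\psi_ip(X_i).$$

This vector has the same covariance as $Z$, and that covariance is at most $I$.

**Lemma A.1** *Fix $h^\circ\in E_m$ and put $w(h)=\Delta(h)+\Delta(h^\circ)+a_n\|h-h^\circ\|_2$. With probability at least $1-n^{-5}$,*

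$$|(\mathbb P_N-P)(B_h-B_{h^\circ})|\le CC_0^{-1/2}\varepsilon^2w(h)\quad\text{for all }h\in E_m.$$

**Proof.** Let $\mathcal F$ consist of the functions $(B_h-B_{h^\circ})/w(h)$ for $h\ne h^\circ$. Each has the form

$$f_{g,w}=(B_{h^\circ+wg}-B_{h^\circ})/w,\qquad\|g\|_2\le1/a_n,\quad w>0.$$

Hence $|f|\le U:=\xi/a_n$. Nonnegativity of $B_h$ gives $P|f|\le1$, so $Pf^2\le U$.

*Covering numbers.* We use the maximum norm over the $N$ observations and radii $\eta\in[U/(8n),U]$. By (F1) and the volume bound, the logarithmic covering number of $\{g:\|g\|_2\le1/a_n\}$ is at most

$$C\min\{U^2L/\eta^2,\ kL\}\le C(U/\eta)\sqrt k\,L.$$

At each observation, $f_{g,w}$ is 1-Lipschitz in $g(X)$. By convexity it is also nondecreasing in $w$. For fixed $g$, varying $w$ therefore traces a coordinatewise monotone curve in $[-U,U]^N$. The sum of its coordinates changes by at most $2NU$, so the curve is covered by $1+2NU/\eta$ balls of radius $\eta$.

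Consequently, for $\eta_i=2^{-i}U$ and $0\le i\le\lceil\log_2n\rceil$, there are $\eta_i$-nets $\mathcal F_i\subset\mathcal F$ with

$$\eta_i\log(2|\mathcal F_i|)\le CU\sqrt k\,L.\tag{A.1}$$

*Chaining.* Let $M=\sup_{\mathcal F}\mathbb P_N|f|$, and let $\pi_if$ be a point of $\mathcal F_i$ nearest to $f$. Then

$$\mathbb P_N(\pi_0f)^2\le UM,\qquad\mathbb P_N(\pi_if-\pi_{i-1}f)^2\le6\eta_iM.$$

Put $\beta=U\sqrt kL^3/N$, and let $\sigma_i$ be independent Rademacher signs. Apply the maximal inequality for finitely many Rademacher sums at each of the $O(L)$ levels. The final approximation error is at most $U/n\le\beta$, so (A.1) gives

$$E_\sigma\sup_{\mathcal F}|\mathbb P_N\sigma f|\le C\sqrt{M\beta}+\beta.$$

Let $Q=E\sup_{\mathcal F}|\mathbb P_N\sigma f|$. Symmetrization and contraction give $EM\le1+4Q$. Thus $Q\le C\sqrt{(1+4Q)\beta}+\beta$, which implies $Q\le C(\sqrt\beta+\beta)$.

By symmetrization and (F2) with $x=5L$, we have $\sup_{\mathcal F}|(\mathbb P_N-P)f|\le C(\sqrt\beta+\beta)$ with probability at least $1-n^{-5}$. Finally, Assumption 2.2 gives

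$$\beta\le\frac{\zeta L^3}{a_nn_0}=\frac{\varepsilon^2\zeta L^{5/2}}{C_0\sqrt{n_0}}\le\frac{\varepsilon^4}{C_0}.\qquad\blacksquare$$

**Lemma A.2** *If $f:\mathbb R^k\to\mathbb R$ is convex and 1-Lipschitz, then $|f(S)-Ef(Z)|\le C\sqrt L$ with probability at least $1-n^{-5}$.*

**Proof.** By (F3), $|Ef(S)-Ef(Z)|\le10\zeta L/\sqrt{n_0}\le10$.

Let $S^{(i)}$ be $S$ with observation $i$ resampled, and let $y$ be a subgradient of $f$ at $S$. Then $\|y\|\le1$ and $f(S)-f(S^{(i)})\le\langle y,S-S^{(i)}\rangle$. It follows that

$$V^+\le1+\|\hat\Sigma\|,\qquad\hat\Sigma=N^{-1}\sum_i\psi_i^2p(X_i)p(X_i)'.$$

Take $q=\lceil5L\rceil$. Since $\xi^2/N\le L^{-5}$ and $k\le n$, (F5) gives $\|V^+\|_{L_{q/2}}\le C$. Resampling changes $f(S)$ by at most $2\xi/\sqrt N$. Hence (F4) gives $\|f(S)-Ef(S)\|_{L_q}\le C\sqrt L$, and Markov's inequality completes the proof. $\blacksquare$

**Lemma A.3** *Suppose (2.3) holds with $\alpha>0$, and put $\Phi(t)=\min(|t|^{1+\alpha},|t|)$. Then*

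$$\Delta(h)\ge cE\Phi(h-h_0),\qquad\Delta(h)+\Delta(h')\ge cE\Phi(h-h').\tag{A.2}$$

*If $\|h-h'\|_\infty\le\zeta'\|h-h'\|_2$ for all $h,h'\in\mathcal H$, and $a\zeta'$ is sufficiently small, then*

$$\omega(a)\le Ca^{(1+\alpha)/\alpha}(\zeta')^{(1-\alpha)_+/\alpha}.$$

*The constants depend only on those in (2.3).*

Since $a_n\zeta\le C_0/L^2$, the lemma applies to $a=a_n$ and $\zeta'\le\zeta$ for large $n$.

**Proof.** The first inequality in (A.2) follows from the identity

$$\Delta(h)=E\int_0^{h(X)-h_0(X)}\{F(t\mid X)-\tau\}\,dt.\tag{A.3}$$

The second follows from $\Phi(s-t)\le C(\Phi(s)+\Phi(t))$.

Put $g=h-h'$. If $E[g^21\{|g|>1\}]\ge\|g\|_2^2/2$, then $E\Phi(g)\ge\|g\|_2/(2\zeta')$. Such pairs contribute zero to (2.1) when $a\zeta'$ is small. For the other pairs,

$$E\Phi(g)\ge E[|g|^{1+\alpha}1\{|g|\le1\}]\ge c\|g\|_2^{1+\alpha}(\zeta')^{-(1-\alpha)_+}.$$

The last step uses Jensen's inequality when $\alpha\ge1$, and $|g|^{1+\alpha}\ge g^2\|g\|_\infty^{\alpha-1}$ when $\alpha<1$. Maximizing over $\|g\|_2$ in (2.1) proves the claim. $\blacksquare$

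## Appendix B: Proofs of the Theorems

### Proof of Theorem 2.1

*Step 1: monotonicity.* Let $s<s'$, and let $h$ solve (2.4) at $s$. Suppose $h'$ is at least as good as $h$ for the problem at $s'$. Then

$$\sqrt{s'}\,\{\Delta(h')-\Delta(h)\}\le Z(h'-h)\le\sqrt s\,\{\Delta(h')-\Delta(h)\},$$

so $\Delta(h')\le\Delta(h)$. By compactness of level sets, the problem at $s'$ has a solution, and its loss is at most $\Delta(h)$. Thus $T_m(s')\le T_m(s)$ for every realization of $Z$, and $R_m$ is nonincreasing.

*Step 2: linearization.* Let $h^\circ$ minimize $\Delta$ over $H_m$. By (2.1) and (2.2), every $h\in H_m$ satisfies

$$a_n\|h-h^\circ\|_2\le3\max\{\Delta(h),\delta_n\},\qquad w(h)\le5\max\{\Delta(h),\delta_n\}.\tag{B.1}$$

The sample criterion at $h$ minus its value at $h'$ equals

$$\mathbb P_N(B_h-B_{h'})-N^{-1/2}\langle S,h-h'\rangle.$$

Recall that $e_n\le\varepsilon^2\delta_n/C_0$, and take $C_0$ large. On the event of Lemma A.1, every approximate minimizer $\hat h$ and every $h\in H_m$ then satisfy

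$$N^{-1/2}\langle S,\hat h-h\rangle\ge\Delta(\hat h)-\Delta(h)-\frac{\varepsilon^2}8\max\{\Delta(\hat h),\Delta(h),\delta_n\}.\tag{B.2}$$

*Step 3: comparing two level sets.* Fix $s>0$ and $0\le t_-<t_+$ with $t_+\ge\delta_n$. Suppose that the sets

$$H_-=\{h\in H_m:\Delta(h)\le t_-\},\qquad H_+=\{h\in H_m:\Delta(h)\ge t_+\}$$

are nonempty. Define

$$\Omega(z)=\sup_{h\in H_+}\ \inf_{h'\in H_-}\frac{a_n\big[\langle z,h-h'\rangle-\sqrt s\,\{\Delta(h)-\Delta(h')\}\big]}{3\Delta(h)}.$$

This function need not be convex, but it is controlled by two convex functions:

$$v(z)=\max_{h'\in H_-}\{\langle z,h'-h^\circ\rangle-\sqrt s\,\Delta(h')\},$$

$$f(z)=\sup_{h\in H_+}\frac{a_n[\langle z,h-h^\circ\rangle-\sqrt s\,\Delta(h)-Ev(Z)]}{3\Delta(h)}.$$

By (B.1), both $f$ and $a_nv/(3t_+)$ are finite and 1-Lipschitz. Moreover,

$$|\Omega(z)-f(z)|\le\frac{a_n|v(z)-Ev(Z)|}{3t_+}.$$

Put $\mu=Ef(Z)$. Two applications of Lemma A.2 give $|\Omega(S)-\mu|\le C\sqrt L$ with probability at least $1-2n^{-5}$. The Gaussian Poincaré inequality gives $E|\Omega(Z)-\mu|\le2$, so $P(|\Omega(Z)-\mu|\ge5)<1/2$. Hence, for an absolute constant $C_1$,

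$$P(\Omega(Z)\le0)\ge\tfrac12\ \Longrightarrow\ P(\Omega(S)>C_1\sqrt L)\le2n^{-5},\tag{B.3}$$

$$P(\Omega(Z)\ge0)\ge\tfrac12\ \Longrightarrow\ P(\Omega(S)<-C_1\sqrt L)\le2n^{-5}.\tag{B.4}$$

We take $C_0>24C_1$.

*Step 4: the upper bound.* Set $s=(1-\varepsilon)N$, $t_-=R_m(s)$ and $t_+=(1+\varepsilon)t_-+\delta_n$. There is nothing to prove if $t_-=\infty$ or if $H_+$ is empty.

With probability at least $1/2$, problem (2.4) has a solution in $H_-$, and then $\Omega(Z)\le0$. So (B.3) applies.

Suppose that (B.2) holds and $\hat h\in H_+$. For $h'\in H_-$ we have $\Delta(\hat h)-\Delta(h')\ge\varepsilon\Delta(\hat h)/2$. Also $\sqrt N-\sqrt s\ge\varepsilon\sqrt N/2$. Therefore

$$\langle S,\hat h-h'\rangle-\sqrt s\,\{\Delta(\hat h)-\Delta(h')\}\ge\Big(\frac14-\frac18\Big)\varepsilon^2\sqrt N\,\Delta(\hat h).$$

This gives

$$\Omega(S)\ge a_n\varepsilon^2\sqrt N/24\ge C_0\sqrt L/24>C_1\sqrt L,$$

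an event of probability at most $2n^{-5}$.

*Step 5: the lower bound.* Set $s=(1+\varepsilon)N$. The bound is trivial if $R_m(s)<\delta_n$. Otherwise take a finite $t_+\in[\delta_n,R_m(s)]$ and put $t_-=(1-\varepsilon)t_+$. We show that $\hat h\notin H_-$, and may assume that $H_-$ is nonempty.

The event $\{T_m(s)\ge t_+\}$ has probability at least $1/2$. On this event some point of $H_+$ is at least as good in (2.4) as every point of $H_-$. Indeed, if a solution exists, it lies in $H_+$. If none exists, some point improves on the minimum over the compact set $H_m\cap\{\Delta\le t_+\}$, and that point lies in $H_+$. Thus $\Omega(Z)\ge0$ on this event, and (B.4) applies.

Suppose that (B.2) holds and $\hat h\in H_-$. For $h\in H_+$ we have $\Delta(h)-\Delta(\hat h)\ge\varepsilon\Delta(h)$. Also $\sqrt s-\sqrt N\ge\varepsilon\sqrt N/3$. Therefore

$$\langle S,h-\hat h\rangle-\sqrt s\,\{\Delta(h)-\Delta(\hat h)\}\le-\Big(\frac13-\frac18\Big)\varepsilon^2\sqrt N\,\Delta(h).$$

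This gives $\Omega(S)\le-C_0\sqrt L/24$, an event of probability at most $2n^{-5}$. Now take $t_+=R_m(s)$, or let $t_+\uparrow\infty$ if $R_m(s)$ is infinite.

The exceptional probabilities in Steps 2, 4 and 5 sum to at most $5n^{-5}$. $\blacksquare$

### Proof of Theorem 2.2

Apply Theorem 2.1 to every sieve, on the full sample and on each training sample. By Assumption 2.2, $(1+\varepsilon)(n-n_j)\le(1-\varepsilon)n$. Monotonicity of $R_m$ gives

$$\Delta(\hat h_m)\le(1+\varepsilon)R_m\big((1+\varepsilon)(n-n_j)\big)+\delta_n\le\frac{1+\varepsilon}{1-\varepsilon}\{\Delta(\hat h_{-j,m})+\delta_n\}+\delta_n.$$

Since $\varepsilon\le1/4$, this proves (2.6).

Next, condition on the observations outside fold $j$, and put $h=\hat h_{-j,m}$ and $h'=\hat h_{-j,m'}$. The difference of their check losses has variance at most $\|h-h'\|_2^2$ and absolute value at most $\zeta\|h-h'\|_2$. We have $\zeta^2L\le n_j$ and $n_j\ge2\varepsilon n_0$. For $C_0$ large, Bernstein's inequality therefore gives, with probability at least $1-2n^{-5}$,

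$$\begin{aligned}|L_j(h)-L_j(h')-\Delta(h)+\Delta(h')|&\le C\sqrt{L/n_j}\,\|h-h'\|_2\\&\le\varepsilon a_n\|h-h'\|_2\\&\le\varepsilon\{\Delta(h)+\Delta(h')+\omega(a_n)\}.\end{aligned}$$

Take a union bound over $j$, $m$ and $m'$, and write $A(m)=V^{-1}\sum_j\Delta(\hat h_{-j,m})$. The definition of $\hat m$ yields

$$(1-\varepsilon)A(\hat m)\le(1+\varepsilon)A(m)+\varepsilon\omega(a_n)+e_n\quad\text{for all }m.$$

The last two terms sum to at most $\varepsilon\delta_n$. Hence

$$A(\hat m)\le(1+3\varepsilon)\min_mA(m)+\delta_n/3.\tag{B.5}$$

Averaging (2.6) over $j$ at $m=\hat m$ and applying (B.5) proves (2.7).

By (2.5), $\min_mA(m)\le(1+\varepsilon)R^*((1-\varepsilon)n_0)+\delta_n$. Together with (2.7), this gives the upper bound in (2.8). The lower bound is immediate from (2.5).

The total exceptional probability is at most $5(V+1)n^{-4}+2Vn^{-3}\le6n^{-2}$. $\blacksquare$

### Proof of Theorem 2.3

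Define

$$\varphi(s)=\min_{m\in\mathcal M_{\lfloor s\rfloor}}R_m(s)+1/s.$$

This function is nonincreasing and at least $1/s$. It is finite for all $s$ beyond some $s_0$. Indeed, for a fixed sieve, the linear growth of $\Delta$ ensures that (2.4) has a solution with probability tending to one as $s\to\infty$.

Put $s_-=(1-\varepsilon_n)n_0$ and $s_+=(1+\varepsilon_n)n$. Since the lists increase,

$$R^*(s_-)\le\varphi(s_-),\qquad\varphi(s_+)\le R^*(s_+)+1/n.$$

Thus (2.8) implies (2.9) with

$$C_n=\frac{1+13\varepsilon_n}{1-\varepsilon_n}\cdot\frac{\varphi(s_-)}{\varphi(s_+)}.$$

For the finitely many remaining $n$, set $C_n=1$.

Let $\chi(y)=\log\varphi(s_0)-\log\varphi(e^y)$ for $y\ge\log s_0$, and let $\chi(y)=0$ otherwise. Then $\chi$ is nonnegative and nondecreasing, and $\chi(y)\le y+O(1)$ as $y\to\infty$. For constants $a,b\ge0$, cancellation gives

$$\int_{y_1}^{y_2}\{\chi(y+a)-\chi(y-b)\}\,dy\le(a+b)\chi(y_2+a).\tag{B.6}$$

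Let $b_n=\log((n+1)/s_-)$, which converges to $b_\infty=\log(V_\infty/(V_\infty-1))$. For $y\in[\log n,\log(n+1)]$,

$$\log C_n\le\chi(y+\varepsilon_n)-\chi(y-b_n)+O(\varepsilon_n).$$

Fix $\theta>0$. For large $n$ we have $\varepsilon_n\le\theta$ and $b_n\le b_\infty+\theta$. Integrate over these intervals, whose lengths are asymptotic to $1/n$, and apply (B.6). This gives

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\log C_n}n\le b_\infty+2\theta.$$

Letting $\theta\downarrow0$ proves (2.10).

If $V_n/\log n\to\infty$, then $b_n+\varepsilon_n=O(1/V_n)=o(1/\log n)$. Applying (B.6) over $N\le n\le2N$ gives $\sum_{n=N}^{2N}n^{-1}\log C_n\to0$. Hence the ordinary averages of $\log C_n$ tend to zero.

Finally, a nonnegative sequence whose ordinary or logarithmic averages tend to zero converges to zero along a set whose corresponding density is one. $\blacksquare$

### Proof of Theorem 2.4

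*The upper bound.* Keep the notation $s_\pm$, and put $r=1+\alpha$ and $\lambda_n=\sqrt{s_+/s_-}$. Then $\lambda_n\to\lambda$, where $\lambda^{r/(r-1)}=K_*$. The function

$$D(h)=\Big(r^{-1}E\big[c_+(X)(h-h_0)_+^r+c_-(X)(h_0-h)_+^r\big]\Big)^{1/r}$$

is convex, being the $L_r$-norm of a nonnegative convex function of $h(X)$. By (A.3) and Assumption 2.3,

$$D(h)=(1+o(1))\Delta(h)^{1/r}\quad\text{uniformly on }\mathcal H\cap\{\Delta\le t_n\}.\tag{B.7}$$

Fix $K>K_*$. Since $\lambda K^{1/r-1}<1$, we can choose $\theta\in(0,(K-1)/2)$ such that

$$(1+\theta)^{1/r}-1>\lambda\{K^{1/r}-(K-\theta)^{1/r}\}.\tag{B.8}$$

We claim that, for large $n$, all $m$, all $t\in(0,t_n/K]$ and every realization of $Z$,

$$T_m(s_+)\le t\ \Longrightarrow\ T_m(s_-)\le Kt.\tag{B.9}$$

Let $h$ solve (2.4) at $s_+$, with $\Delta(h)\le t$. Let $h'$ minimize the criterion at $s_-$ over the compact convex set $H_m\cap\{\Delta\le Kt\}$. If $\Delta(h')<Kt$, convexity makes $h'$ a solution over all of $H_m$, and (B.9) follows.

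Suppose instead that $\Delta(h')=Kt$. Put

$$h_x=h+x(h'-h),\qquad\phi(x)=\Delta(h_x),\qquad z=s_+^{-1/2}Z(h'-h).$$

Optimality at the two endpoints gives $\phi'(0+)\ge z$ and $\phi'(1-)\le\lambda_nz$. Thus all slopes of the convex function $\phi$ on $[0,1]$ lie in $[z,\lambda_nz]$. Since $\phi(1)>\phi(0)$, we have $z>0$.

Choose $x_1<x_2<x_3<x_4$ at which $\phi$ equals $t$, $(1+\theta)t$, $(K-\theta)t$ and $Kt$, respectively. The slope bounds give $x_2-x_1\le\lambda_n(x_4-x_3)$. By (B.7), $D$ increases between these points for large $n$. Convexity of $D$ then yields

$$D(h_{x_2})-D(h_{x_1})\le\lambda_n\{D(h_{x_4})-D(h_{x_3})\}.$$

After division by $t^{1/r}$, this contradicts (B.7) and (B.8) for large $n$. So (B.9) holds.

Since $R^*(s_+)\le R^*(n)=o(t_n)$, we may take medians in (B.9) for the sieve attaining $R^*(s_+)$ and let $t\downarrow R^*(s_+)$. This gives $R^*(s_-)\le KR^*(s_+)$. As $K>K_*$ was arbitrary, (2.11) follows from (2.8).

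*Sharpness.* Let $X$ be uniform on $[0,1]$ and let $h_0=0$. Let $u$ be independent of $X$, with $F(t)-\tau=\operatorname{sgn}(t)|t|^\alpha$ near zero. Let $E_1=E_2=H_1$ be the step functions on $k=\lfloor n^{1/4}\rfloor$ equal intervals. Take $\varepsilon_n=1/\log n$ and $e_n=0$.

Problem (2.4) separates over the intervals. For $s\asymp n$, with probability tending to one, its solution takes the values

$$\operatorname{sgn}(G_l)\Big(\sqrt{\tau(1-\tau)k/s}\;|G_l|\Big)^{1/\alpha},\qquad l=1,\dots,k,$$

where the $G_l$ are independent standard normal variables. By the law of large numbers,

$$R_1(s)=(c+o(1))(k/s)^{(1+\alpha)/(2\alpha)}$$

for a constant $c>0$. Let $H_2$ consist of a single constant function whose loss is $KR_1(n)$.

Assumptions 2.1–2.3 hold with $\zeta=k$ and $t_n=n^{-1/3}$. Lemma A.3 with $\zeta'=\sqrt k$ allows $\delta_n=o(R_1(n))$. Theorem 2.1 now gives

$$\Delta(\hat h_1)=(1+o_p(1))R_1(n),\qquad A(1)=(K_*+o_p(1))R_1(n).$$

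Since $A(2)=KR_1(n)$ and $K<K_*$, inequality (B.5) forces $\hat m=2$ with probability tending to one. The ratio of the selected loss to the oracle loss therefore tends to $K$. $\blacksquare$

## Appendix C: Proofs of the Corollaries

### Proof of Corollary 3.1

Assumptions 2.1 and 2.2 hold for large $n$ with $\zeta=C\bar\kappa$ and a fixed small $\varepsilon$. Take $k\asymp n^{1/(1+2\alpha\gamma)}$, which is eventually at most $\bar\kappa$. There is a spline $h_k$ with $\|h_k-h_0\|_\infty\le Ck^{-\gamma}$. By (A.3), $\Delta(h_k)\le Ck^{-\gamma(1+\alpha)}$.

For $s\asymp n$, put $y(x)=s^{-1/2}\langle Z,p(x)\rangle$, so that $s^{-1/2}Z(g)=E_X[y(X)g(X)]$. Each $y(x)$ is Gaussian with variance at most $Ck/n$, and $\|y\|_\infty=O_p(k/\sqrt n)=o_p(1)$.

For real $y$ and $t$ with $|y|\le\theta$, Young's inequality gives $|yt|\le\theta\Phi(t)+C_\theta|y|^{(1+\alpha)/\alpha}$. Choose $\theta$ small and apply (A.2). With probability tending to one, every $h$ in the sieve satisfies

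$$s^{-1/2}Z(h-h_k)\le\tfrac12\{\Delta(h)+\Delta(h_k)\}+CE_X|y(X)|^{(1+\alpha)/\alpha}.$$

Hence (2.4) has a solution, and its loss is at most $3\Delta(h_k)+CE_X|y(X)|^{(1+\alpha)/\alpha}$. By Markov's inequality,

$$R^*(s)\le C\big\{k^{-\gamma(1+\alpha)}+(k/n)^{(1+\alpha)/(2\alpha)}\big\}\le Cn^{-\gamma(1+\alpha)/(1+2\alpha\gamma)}.$$

Lemma A.3 shows that $\delta_n$ can be taken of smaller order. The first rate follows from (2.8). It is $o(n^{-1/2})$ because $\gamma>1/2$.

Now fix $\theta\in(0,1)$, and suppose that a candidate $h$ has $|h(x_0)-h_0(x_0)|\ge\theta$. Choose an interval $J\ni x_0$ of length $1/\bar\kappa$ on which $h$ is a polynomial. For large $n$, $h_0$ varies by at most $\theta/4$ on $J$. By Markov's inequality for polynomials, $|h-h_0(x_0)|\ge\theta/2$ on a subinterval of length at least $c/\bar\kappa$. Thus (A.2) gives $\Delta(h)\ge c_\theta/\bar\kappa$.

Since $\bar\kappa=o(\sqrt n)$, this proves Assumption 2.3(iii) with $t_n=n^{-1/2}$. It also gives $\|\hat h_{\hat m}-h_0\|_\infty=o_p(1)$. When this norm is at most one, (A.2) and Jensen's inequality yield $\Delta(\hat h_{\hat m})\ge c\|\hat h_{\hat m}-h_0\|_2^{1+\alpha}$. The second rate follows. $\blacksquare$

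### Proof of Corollary 3.2

Choose $\theta\in(d/\gamma,1/2)$. Let every $E_m$ be the space of piecewise polynomials of degree at most $\gamma$ on a regular grid, with dimension $k\asymp n^\theta$. For each candidate $h$, let $\Pi h$ be its piecewise Taylor approximation. For large $n$,

$$\|\Pi h-h\|_\infty\le n^{o(1)}k^{-\gamma/d}\le1/n.$$

Let $H_m$ be the closure of the image of the $m$th class under $\Pi$.

Replacing $h$ by $\Pi h$ changes $\Delta$ and every empirical criterion by at most $1/n$. The images of the fits therefore minimize their criteria over $H_m$ to within $3/n$. Likewise, $\hat m$ minimizes their cross-validation criterion to within $3/n$.

Assumptions 2.1 and 2.2 thus hold for large $n$ with $\zeta=Ck$ and $e_n=3/n$. By Lemma A.3, we can take $\delta_n=O(\log n/n)$. Apply (2.7) to the images, and return to the original fits at a further cost of $O(1/n)$. $\blacksquare$
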